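# Sharp Variance Thresholds for Decentralized ADMM with Freshly Randomized Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encrypted decentralized ADMM of Zhang, Ahmad and Wang masks the agents' states with random penalties. Its convergence theorem requires these penalties to be nondecreasing and bounded, so their randomness dies out. We prove that the same algorithm converges almost surely, for all closed proper convex objectives with a saddle point, when the penalties are redrawn in every iteration. It suffices that their relative variance $\nu$ be below $2$ and that the proximal coefficients exceed an explicit bound. The threshold $2$ cannot be raised. In the mean-square sense, the bound on the coefficients is optimal when $\nu\le 1/5$ or the objectives are quadratic, and is within a factor $11/9$ of optimal otherwise. The ergodic rate $O(1/t)$ is also improved to $o(1/t)$.

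## I. Introduction

Many estimation and learning tasks in networks ask $N$ agents to solve

$$\min_{\mathbf y\in\mathbb R^D}\ \sum_{i=1}^N f_i(\mathbf y),\tag{1}$$

where $f_i$ depends on data that agent $i$ does not wish to reveal. Zhang, Ahmad and Wang [1] solve (1) by a proximal Jacobian ADMM combined with Paillier encryption. Each edge penalty is a product of two secret factors, and neighbors see their state difference only after it has been scaled by such a factor. The main theorem of [1] proves convergence if the penalties are nondecreasing and bounded (Condition A) and the proximal matrix dominates the weighted Laplacian (Condition B). Condition A forces the penalties to converge, so late messages are almost fixed multiples of the true differences.

The same restriction appears in other analyses of varying parameters. Their changes are summable in [2], and also in the adaptive stochastic primal-dual method of [3]. For constant penalties, Condition B can be relaxed by the optimal factor $3/4$ [4], [5]; variable indefinite proximal terms are treated in [6].

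Persistent randomness has been handled by designing the iteration around it. The closest results are stochastic PDHG [7] and RandProx [8], which rescale the extrapolation or the dual update according to the noise level. Random link activation is treated in [9] by updating only the active variables, and random weights in [10] by diminishing steps. Arbitrary weights are allowed in [11], which uses error feedback and assumes Lipschitz objectives. These results do not determine how much penalty noise the iteration of [1] tolerates.

*Contributions:* We leave the algorithm of [1] unchanged and replace both of its conditions. Only the conditional means of the penalties have to vary regularly. The fluctuations may persist forever, be unbounded, depend on the past, and be correlated across edges. Condition B becomes

$$(4-2\nu)Q\succ(3+c\nu)A^T\bar mA ,$$

where $Q$ is the proximal matrix and $A^T\bar mA$ bounds the mean Laplacian. We prove that $c=4$ always suffices, and that $c=3$ suffices if $\nu\le1/5$ or the objectives are quadratic. Conversely, the condition with $c=3$ is necessary on every graph for a mean-square guarantee, and every bounded penalty law with $\nu>2$ can cause almost sure divergence. For $\nu=0$ and summable changes, the convergence statement essentially combines the known results above. The main novelty is the range $0<\nu<2$ and its sharpness.

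## II. ADMM with Random Penalty Matrices

### A. Problem Formulation

The $N\ge2$ agents form a connected undirected graph. Let $A$ be its edge-node incidence matrix, tensored with $I_D$. With $f(\mathbf x)=\sum_i f_i(\mathbf x_i)$, problem (1) amounts to minimizing $f(\mathbf x)$ subject to $A\mathbf x=0$. A *penalty matrix* has the form $\rho=\operatorname{diag}\{\rho_eI_D\}$ with $\rho_e\ge0$ for each edge $e$. We write $\|v\|_B^2=v^TBv$, and $B^\dagger$ denotes the pseudoinverse.

### B. The Algorithm

Let $Q=\operatorname{diag}\{q_iI_D\}$ with $q_i>0$. In the notation of [1], $q_i=1+\gamma_i$.

**Algorithm I** [1]. Fix $\mathbf x^0$, set $\lambda^{-1}=0$, and for $k\ge0$ compute

$$
\begin{aligned}
\lambda^k&=\lambda^{k-1}+\rho^kA\mathbf x^k,\\
\mathbf x^{k+1}&=\operatorname*{argmin}_{\mathbf x}\ f(\mathbf x)+\langle\lambda^k+\rho^kA\mathbf x^k,A\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf x^k\|_Q^2 .
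\end{aligned}\tag{2}
$$

The minimization separates over the agents. From each neighbor $j$, agent $i$ needs only $\rho^k_{ij}(\mathbf x_j^k-\mathbf x_i^k)$.

Let $(\mathcal F_k)$ be a filtration such that $\rho^k$ is $\mathcal F_{k+1}$-measurable and square integrable. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and

$$m^k=\mathbb E_k\rho^k,\qquad \Lambda_k=A^Tm^kA,\qquad \Delta_k=A^T(\rho^k-m^k)A .$$

### C. Convergence Analysis

**Assumption 1.** Each $f_i:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 2.** There is a saddle point $(\mathbf x^*,\lambda^*)$, that is, $A\mathbf x^*=0$ and $-A^T\lambda^*\in\partial f(\mathbf x^*)$.

**Assumption 3.** There are deterministic penalty matrices $\underline m,\bar m$ and a constant $\nu\ge0$ such that, almost surely for all $k$,

$$0\prec\underline m\preceq m^k\preceq\bar m,\qquad \mathbb E_k[\Delta_k\Lambda_k^\dagger\Delta_k]\preceq\nu\Lambda_k.\tag{3}$$

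*Remark 1.* Drop the index $k$, and let $\sigma_e^2$ be the conditional variance of $\rho_e$. The matrix $m^{1/2}A\Lambda^\dagger A^Tm^{1/2}$ is an orthogonal projector, so $A\Lambda^\dagger A^T\preceq m^{-1}$. Hence the variance bound in (3) holds whenever $\sigma_e^2\le\nu m_e^2$ on each edge, whatever the correlations.

If the edges are conditionally uncorrelated, the left side of that bound equals $A^T\operatorname{diag}\{\sigma_e^2R_eI_D\}A$, where $R_e\le1/m_e$ is the effective resistance across $e$. Then $\sigma_e^2R_e\le\nu m_e$ suffices. For example, $m_eR_e=2/N$ on a complete graph with equal means.

As in [1], we measure progress by the Lagrangian gap

$$\mathcal G(\mathbf x)=f(\mathbf x)+\langle\lambda^*,A\mathbf x\rangle-f(\mathbf x^*)\ge0 .$$

**Theorem 1.** *Let Assumptions 1–3 hold. Put $c=3$ if $\nu\le1/5$ or every $f_i$ is quadratic, and $c=4$ otherwise. Suppose that the following two conditions are satisfied.*

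*Condition A′: With $\delta_k=\|m^k-m^{k-1}\|$, either*

- *(i) $\sum_k\delta_k$ is bounded by a deterministic constant, or*
- *(ii) $f$ has a Lipschitz gradient and $\delta_k\le\delta_*$ for all $k$, where $\delta_*>0$ depends only on $A,Q,\underline m,\bar m,\nu$ and the Lipschitz constant.*

*Condition B′: $(4-2\nu)Q\succ(3+c\nu)A^T\bar mA$.*

*Then, almost surely, $(\mathbf x^k,A^T\lambda^k)$ converges to $(\mathbf x^\infty,A^T\lambda^\infty)$ for some saddle point $(\mathbf x^\infty,\lambda^\infty)$. Moreover,*

$$\sum_{k\ge1}\mathbb E\big[\|A\mathbf x^k\|^2+\mathcal G(\mathbf x^k)\big]<\infty.\tag{4}$$

*Proof:* See Appendix A. ∎

**Theorem 2.** *In the setting of Theorem 1, let $\bar{\mathbf x}^t=\frac1t\sum_{k=1}^t\mathbf x^k$ and $\tilde{\mathbf x}^t=\frac1t\sum_{k=t+1}^{2t}\mathbf x^k$.*

1. *$\mathcal G(\bar{\mathbf x}^t)=O(1/t)$ and $\mathcal G(\tilde{\mathbf x}^t)=o(1/t)$, both almost surely and in expectation.*
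2. *If $f$ is continuously differentiable, then $\mathcal G(\bar{\mathbf x}^t)=o(1/t)$ almost surely.*
3. *Under A′(i), $|f(\tilde{\mathbf x}^t)-f(\mathbf x^*)|+\|A\tilde{\mathbf x}^t\|=o(1/t)$ almost surely.*

*Proof:* See Appendix B. ∎

*Remark 2.* Theorems 1 and 2 of [1] assume that $f$ is continuously differentiable, $0\prec\rho^0\preceq\rho^1\preceq\cdots\preceq\bar\rho$, and $Q\succ A^T\bar\rho A$. They give $\mathcal G(\bar{\mathbf x}^t)=O(1/t)$. Every such sequence satisfies A′(i) with $m^k=\rho^k$ and $\nu=0$. In that case we need only $Q\succ\frac34A^T\bar\rho A$, and the same gap is $o(1/t)$.

## III. Encrypted Optimization with Fresh Masks

Algorithm II of [1] is an encrypted implementation of (2) with $\rho^k_{ij}=b^k_{i\to j}b^k_{j\to i}$, where only agent $i$ knows $b^k_{i\to j}$. There, $b^k_{i\to j}$ is drawn from the shrinking interval $[b^{k-1}_{i\to j},\bar b_{i\to j}]$. Theorem 1 allows the whole interval to be used in every round.

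**Theorem 3.** *Let Assumptions 1 and 2 hold. Let all masks $b^k_{i\to j}$ be independent and uniform on $(0,\bar b_{i\to j}]$, where $\bar b_{i\to j}\le\bar b$. Suppose that $q_i>\frac54\bar b^2\deg(i)$ for all $i$, or that $q_i>\frac58N\bar b^2$ for all $i$. Then, in exact arithmetic, the conclusions of Theorems 1 and 2 hold for the encrypted algorithm.*

*Proof:* The means are constant and at most $\bar b^2/4$. Each mask satisfies $\mathbb Eb^2=\frac43(\mathbb Eb)^2$, so Remark 1 gives $\nu=(4/3)^2-1=7/9$. Condition B′ with $c=4$ reads $Q\succ\frac52A^TmA$. It follows from $A^TA\preceq2\operatorname{diag}\{\deg(i)I_D\}$ in the first case, and from $A^TA\preceq NI$ in the second. ∎

In particular, the rule $\gamma_i\ge N\bar b^2$ of [1] remains valid with fresh masks. Theorem 3 concerns convergence only; we claim no new formal privacy guarantee.

## IV. Sharpness Analysis

We first show that, on any graph, (4) can fail as soon as Condition B′ with $c=3$ fails.

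**Theorem 4.** *Fix any connected graph and any $Q$. Let $f\equiv0$, and let the $\rho^k$ be i.i.d. with mean $m\succ0$. In each of the following cases there is an $\mathbf x^0$ for which $\mathbb E\|A\mathbf x^k\|^2\not\to0$:*

1. *$\rho^k=\eta^km$, where the scalar $\eta^k$ has mean $1$ and variance $\nu$, and $(4-2\nu)Q\not\succ(3+3\nu)A^TmA$.*
2. *$\mathbb E[\Delta_k\Lambda_k^\dagger\Delta_k]\succeq2\Lambda_k$. This includes independent edges with $\sigma_e^2R_e\ge2m_e$ for all $e$.*

*Proof:* See Appendix C. ∎

Second moments could fail to vanish merely because of rare events. The next theorem shows that the threshold $2$ also holds for sample paths, and that Condition A′ cannot simply be deleted.

**Theorem 5.** *Consider a path on $N$ nodes with $D=1$, $f_i(x)=\mu x^2/2$, $Q=qI$ and $A\mathbf x^0\neq0$. Let $\rho_e^k=m(1+\xi_e^k)$ with a fixed scalar $m>0$. For all sufficiently small $\mu\ge0$ and all sufficiently large $q$,*

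$$\limsup_{k\to\infty}k^{-1}\log\|A\mathbf x^k\|>0$$

*holds in each of the following cases:*

1. *almost surely, if the $\xi_e^k$ are i.i.d. with a fixed bounded law of mean zero and variance $\nu>2$, and $N$ is a fixed power of two exceeding $6\nu/(\nu-2)$;*
2. *for some deterministic sequence with $|\xi^k|\le\delta$, if $N=2$ and $\delta>0$ is any prescribed number.*

*Proof:* We use the perturbed Lyapunov function method of averaging theory [12]. Put

$$\epsilon=\sqrt{m/q},\quad T=AA^T,\quad \Xi=\operatorname{diag}\{\xi_e^k\},\quad a=A\mathbf x^k,\quad p=\lambda^{k-1}/\sqrt{mq}.$$

With $+$ marking the next iterate, (2) becomes

$$(1+\mu\epsilon^2/m)\,a^+=a-\epsilon Tp-2\epsilon^2T(I+\Xi)a,\qquad p^+=p+\epsilon(I+\Xi)a.\tag{5}$$

Let $s=(a,p)$ and $H=\|a\|_{T^{-1}}^2+\|p\|^2$. All error terms below are uniform in $s\ne0$ and $\mu\le1$. Since $\|s^+-s\|=O(\epsilon)\|s\|$, the state never vanishes when $\epsilon$ is small. Expanding (5) gives

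$$H^+-H=2\epsilon p^T\Xi a+\epsilon^2\big[\|p\|_T^2-4a^T(I+\Xi)a+\|(I+\Xi)a\|^2\big]+O(\epsilon^3+\mu\epsilon^2)H.\tag{6}$$

*Case 1.* A second-order expansion of the logarithm yields $\mathbb E_k\log(H^+/H)=\epsilon^2F(s)+O(\epsilon^3+\mu\epsilon^2)$, where

$$F=\frac{\|p\|_T^2+(\nu-3)\|a\|^2}{H}-\frac{2\nu\sum_ea_e^2p_e^2}{H^2}.$$

We average $F$ along the flow $\Phi_t$ of $\dot a=-Tp$, $\dot p=a$, which preserves $H$. The matrix $T$ has eigenvalues $\omega_j^2$ and orthonormal eigenvectors $\psi_j$ given by

$$\omega_j=2\sin\frac{\pi j}{2N},\qquad \psi_j(e)=\sqrt{2/N}\,\sin\frac{\pi je}{N},\qquad 1\le j,e<N.$$

On $H=1$ the orbits are

$$p=\sum_j\alpha_j\sin\vartheta_j\,\psi_j,\qquad a=\sum_j\alpha_j\omega_j\cos\vartheta_j\,\psi_j,\qquad \dot\vartheta_j=\omega_j,\qquad \sum_j\alpha_j^2=1 .$$

The frequencies are rationally independent, a classical fact for such harmonic chains. Indeed, $\omega_j=2\cos\frac{(N-j)\pi}{2N}$ is a rational polynomial of degree exactly $N-j$ in $\cos\frac{\pi}{2N}$, and this number has algebraic degree $\varphi(4N)/2=N$, where $\varphi$ is Euler's totient function.

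On each orbit, $F$ is a trigonometric polynomial in the $\vartheta_j$ of degree at most four with uniformly bounded coefficients. Its time average therefore converges, uniformly in the starting point, to its average over independent uniform phases. Denote the latter average by a bar, and put $\Omega=\sum_j\alpha_j^2\omega_j^2\ge\omega_1^2$. Then

$$\overline{\|p\|_T^2}=\overline{\|a\|^2}=\Omega/2,\qquad \overline{p_e^2}\le1/N .$$

A sum $X$ of sinusoids with independent uniform phases satisfies $\overline{X^4}\le3(\overline{X^2})^2$. By Cauchy–Schwarz, $\overline{a_e^2p_e^2}\le3\,\overline{a_e^2}/N$. Hence

$$\bar F\ge\tfrac12\omega_1^2(\nu-2-6\nu/N)>0 .$$

Choose $\tau$ such that $F_\tau(s)=\tau^{-1}\int_0^\tau F(\Phi_ts)\,dt\ge c_0>0$ for all $s\ne0$, and define

$$\chi(s)=\int_0^\tau(1-t/\tau)F(\Phi_ts)\,dt .$$

This function is smooth away from the origin and homogeneous of degree zero. By integration by parts, its derivative along the flow is $F_\tau-F$. Since $\mathbb E_ks^+-s=\epsilon(-Tp,a)+O(\epsilon^2)\|s\|$, we obtain

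$$\mathbb E_k\chi(s^+)-\chi(s)=\epsilon(F_\tau-F)(s)+O(\epsilon^2).$$

Thus $\log H+\epsilon\chi$ has bounded increments whose conditional means are at least $\epsilon^2(c_0-O(\epsilon+\mu))>0$. The strong law for bounded martingale differences shows that $H$ grows exponentially almost surely. By (5), $\|p\|$ is at most a constant times $\|a\|+\|a^+\|$ for fixed $\epsilon$. The claim follows.

*Case 2.* We may decrease $\delta$. Generate the sequence by $\xi^k=\delta ap/H$. Since $H=a^2/2+p^2$, we have $|\xi^k|\le\delta$. By (6),

$$\log(H^+/H)=\epsilon\delta F+O(\epsilon^2),\qquad\text{now with } F=2a^2p^2/H^2 .$$

This $F$ has a positive average along the flow. Define $c_0$ and $\chi$ from it as before. Here $s^+-s=\epsilon(-Tp,a)+O(\epsilon\delta+\epsilon^2)\|s\|$, so every step increases $\log H+\delta\chi$ by at least $\epsilon\delta c_0-O(\epsilon\delta^2+\epsilon^2)$. This is positive if first $\delta$ and then $\epsilon$ are taken small. We conclude as in Case 1. ∎

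## V. Conclusions

The ADMM of [1] converges exactly under penalty noise that never decays, provided that its relative variance is below $2$ and the proximal coefficients are large enough. We determined the smallest admissible coefficients for quadratic objectives, and for all convex objectives when $\nu\le1/5$. For general convex objectives with $1/5<\nu<2$, the best constant $c$ in Condition B′ lies in $[3,4]$, and its exact value remains open.

## Appendix

### A. Proof of Theorem 1

The natural distance to a saddle point decreases up to an error proportional to the squared disagreement (Lemma 1). We absorb that error by one of two further functions, the first for $c=3$ (Lemma 2) and the second for $c=4$ (Lemma 3). Both use convexity between consecutive iterates. This device goes back to the multipliers of Zames and Falb [13], and Lyapunov functions containing function values are used for deterministic primal-dual methods in [5], [14].

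**Normalization.** Fix a saddle point and define

$$
\begin{aligned}
x^k&=Q^{1/2}(\mathbf x^k-\mathbf x^*), & y^k&=Q^{-1/2}A^T(\lambda^{k-1}-\lambda^*),\\
L_k&=Q^{-1/2}\Lambda_kQ^{-1/2}, & w^k&=Q^{-1/2}\Delta_k\mathbf x^k .
\end{aligned}
$$

All $L_k$ have the same range, which contains $y^k$ and $w^k$. Let $P$ be the orthogonal projector onto it. The nonzero eigenvalues of $L_k$ lie in a fixed interval $[\underline\ell,\ell]$, where $\underline\ell>0$ and $\ell=\|Q^{-1/2}A^T\bar mAQ^{-1/2}\|$. Condition B′ says that

$$(3+c\nu)\ell<4-2\nu.\tag{7}$$

In particular, $\ell<4/3$ and $\nu<2$.

Let $h(x)=\mathcal G(\mathbf x^*+Q^{-1/2}x)$, so that $h\ge h(0)=0$. Its proximal map $J$ is nonexpansive and satisfies $J(0)=0$. Drop the index $k$ and write $+$ for $k+1$. The iteration (2) becomes

$$r=Lx+w,\qquad u^+=x-r,\qquad y^+=y+r,\qquad x^+=J(u^+-y^+),\tag{8}$$

which also defines $r$ and $u$.

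For $k\ge1$ put $z=u-y$ and $g=z-x\in\partial h(x)$. Then $0\le h(x)\le\langle g,x\rangle$, and consequently $\|x\|,\|g\|\le\|z\|$.

For $v$ in the range of $\Lambda_k$ we have $\|Q^{-1/2}v\|_{L^\dagger}=\|v\|_{\Lambda_k^\dagger}$. Assumption 3 therefore gives

$$\mathbb E_kw=0,\qquad \mathbb E_k\|w\|_{L^\dagger}^2\le\nu\|x\|_L^2,\qquad \mathbb E_k\|w\|^2\le\nu\ell\|x\|_L^2.\tag{9}$$

The quantities $x,u,y,L$ are $\mathcal F_k$-measurable. By induction, all iterates in (8) are square integrable.

**Lemma 1.** *The function $U_L=\|u\|^2+\|y\|_{L^\dagger}^2$ satisfies*

$$\mathbb E_kU_L^+\le U_L-2\langle g,x\rangle-\|u-x\|^2+5\|x\|_L^2 .$$

Here and in the next two lemmas, $L=L_k$ is held fixed when a function is evaluated at the next iterate.

*Proof:* By (8), $y=Py=u-x-g$ and $\mathbb E_kw=0$,

$$\mathbb E_k\|y^+\|_{L^\dagger}^2-\|y\|_{L^\dagger}^2=2\langle u-x-g,x\rangle+\|x\|_L^2+\mathbb E_k\|w\|_{L^\dagger}^2.\tag{10}$$

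For a bounded symmetric $\mathcal F_k$-measurable matrix $B$,

$$\mathbb E_k\|u^+\|_B^2-\|u\|_B^2=\|(I-L)x\|_B^2-\|u\|_B^2+\mathbb E_k\|w\|_B^2.\tag{11}$$

Adding these with $B=I$ gives

$$\mathbb E_kU_L^+-U_L=-2\langle g,x\rangle-\|u-x\|^2-\|x\|_L^2+\|Lx\|^2+\mathbb E_k\|w\|_{I+L^\dagger}^2 .$$

By (9), the last three terms total at most $(\ell-1+\nu\ell+\nu)\|x\|_L^2\le5\|x\|_L^2$. ∎

**Lemma 2.** *Suppose $c=3$. Let $\theta=\ell$ if $f$ is quadratic, and $\theta=\max\{1,\ell\}$ otherwise. Put*

$$S_L=(2-\theta)\big(\|x\|^2+\|y\|_{L^\dagger}^2\big)+\|x\|_L^2+2\langle x,y\rangle,\qquad V_L=S_L+2h(x).$$

*Then $V_L\ge0$, and $\mathbb E_kV_L^+\le V_L-\kappa\|x\|_L^2$ for a constant $\kappa>0$.*

*Proof:* On the kernel of $L$, the component of $y$ vanishes and $S_L\ge0$. On an eigenspace with eigenvalue $\beta\in(0,\theta]$, the form $S_L$ has positive diagonal entries and determinant

$$\frac{(2-\theta+\beta)(2-\theta)}{\beta}-1\ge\frac{4-3\theta}{\theta}>0 .$$

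Hence $V_L\ge0$.

Let $d=x^+-x$. By (8), $g^+=-d-y-2r$, and

$$
\begin{aligned}
S_L^+-S_L={}&(2-\theta)\big(2\langle x,d\rangle+\|d\|^2+2\langle y,L^\dagger r\rangle+\|r\|_{L^\dagger}^2\big)\\
&+2\langle Lx,d\rangle+\|d\|_L^2+2\langle y,d\rangle+2\langle r,x+d\rangle .
\end{aligned}
$$

Add to this

$$\Gamma:=2\langle g^+,x^+-(\theta-1)x\rangle=-2\langle d+y+2r,\ d+(2-\theta)x\rangle .$$

The result is

$$-\|d\|_{\theta I-L}^2+(2-\theta)\big(2\langle y,L^\dagger w\rangle+\|r\|_{L^\dagger}^2\big)+(4\theta-6)\langle r,x\rangle-2\langle w,d\rangle .$$

Taking conditional expectations gives an identity valid for every real $\theta$:

$$
\begin{aligned}
\mathbb E_k[S_L^++\Gamma]-S_L={}&-(4-3\theta)\|x\|_L^2-\mathbb E_k\|d\|_{\theta I-L}^2\\
&+(2-\theta)\mathbb E_k\|w\|_{L^\dagger}^2-2\mathbb E_k\langle w,d\rangle .
\end{aligned}\tag{12}
$$

For our choice of $\theta$ we have $\theta I-L\succeq0$. Put $\hat z=x-y-2Lx$, so that $x^+=J(\hat z-2w)$. Since $J(\hat z)-x$ is $\mathcal F_k$-measurable and $J$ is nonexpansive,

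$$-2\mathbb E_k\langle w,d\rangle=-2\mathbb E_k\langle w,J(\hat z-2w)-J(\hat z)\rangle\le4\mathbb E_k\|w\|^2 .$$

Next, $h((\theta-1)x)\le h(x)$. If $\theta\ge1$, this follows from convexity and $h\ge h(0)=0$. If $f$ is quadratic, it holds because $h$ is a quadratic form and $|\theta-1|\le1$. The subgradient inequality at $x^+$ now gives $\Gamma\ge2h(x^+)-2h(x)$.

With (9), identity (12) proves the asserted inequality for

$$\kappa=4-3\theta-\nu(2-\theta+4\ell).$$

If $\theta=\ell$, then $\kappa>0$ by (7). Otherwise $\theta=1>\ell$ and $\nu\le1/5$, so $\kappa=1-\nu(1+4\ell)>0$. ∎

**Lemma 3.** *Suppose $c=4$. Let $\phi$ be the convex conjugate of $h+\frac12\|\cdot\|^2$, and put*

$$C=(2I+3L)(2I-L)^{-1},\qquad V_L=2\phi(z)+\|u\|_C^2+2\|y\|_{L^\dagger}^2 .$$

*Then $V_L\ge0$, and $\mathbb E_kV_L^+\le V_L-\kappa\|x\|_L^2$ for a constant $\kappa>0$.*

*Proof:* From $h\ge h(0)=0$ we get $0\le\phi(z)\le\frac12\|z\|^2$, so $V_L\ge0$. The gradient of $\phi$ is $J$, which is $1$-Lipschitz. Thus

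$$2\phi(z^+)-2\phi(z)\le2\langle x,z^+-z\rangle+\|z^+-z\|^2=\|x+z^+-z\|^2-\|x\|^2 .$$

Since $z^+-z=x-u-2r$, it follows that

$$2\mathbb E_k\phi(z^+)-2\phi(z)\le\|2(I-L)x-u\|^2-\|x\|^2+4\mathbb E_k\|w\|^2.\tag{13}$$

Add (13), twice (10), and (11) with $B=C$. The right side consists of $-4\langle g,x\rangle\le0$, the noise term $\mathbb E_k\|w\|^2_{2L^\dagger+C+4I}$, and a quadratic form in $(x,u)$. In a coordinate where $L$ has eigenvalue $\beta\in[0,\ell]$, this form is

$$
\begin{aligned}
&-\frac{4\beta}{2-\beta}u^2+4\beta xu+\Big[\frac{(10-\beta)(1-\beta)^2}{2-\beta}+2\beta-5\Big]x^2\\
&\qquad=-\frac{\beta}{2-\beta}\big(2u-(2-\beta)x\big)^2-\frac{8-6\beta}{2-\beta}\,\beta x^2
\ \le\ -\frac{8-6\ell}{2-\ell}\,\beta x^2 .
\end{aligned}
$$

For $\beta>0$, the coefficient of the noise is

$$\frac2\beta+\frac{10-\beta}{2-\beta}=\frac{4+8\beta-\beta^2}{\beta(2-\beta)}\le\frac{4+8\ell}{2-\ell}\cdot\frac1\beta .$$

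By (9), the assertion holds with

$$\kappa=\frac{2[\,4-2\nu-(3+4\nu)\ell\,]}{2-\ell},$$

which is positive by (7). ∎

**Varying means.** Take $V_L$ and $\kappa$ from the applicable lemma, and let $W_L=U_L+(6/\kappa)V_L$. This is a function of $(u,y)$, because $x=J(u-y)$. The lemmas give

$$\mathbb E_kW_L^+\le W_L-\mathcal D,\qquad \mathcal D=2\langle g,x\rangle+\|u-x\|^2+\|x\|_L^2.\tag{14}$$

Below, $K_1,K_2,\dots$ are deterministic constants that do not depend on $k$ or on the saddle point. Since $V_L\ge0$, $\|x\|\le\|z\|$, and $h(x),\phi(z)\le\|z\|^2$,

$$K_1^{-1}(\|u\|^2+\|y\|^2)\le W_L\le K_1(\|u\|^2+\|y\|^2).\tag{15}$$

The matrices $L$, $L^\dagger$ and $C-I$ vanish on $\ker P$. They are Lipschitz functions of $m$ on $\underline m\preceq m\preceq\bar m$, because the range of $L$ is fixed and its nonzero spectrum lies in $[\underline\ell,4/3]$. Hence

$$|W_{L_k}-W_{L_{k-1}}|\le K_2\delta_k\mathcal R,\qquad \mathcal R=\|Px\|^2+\|Pu\|^2+\|y\|^2 .$$

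For $Z^k=W_{L_{k-1}}(u^k,y^k)$, inequality (14) therefore yields

$$\mathbb E_kZ^{k+1}\le Z^k+K_2\delta_k\mathcal R^k-\mathcal D^k .$$

Under A′(i), use $K_2\mathcal R^k\le K_3Z^k$, which follows from (15). With $\Pi_k=\prod_{j=1}^k(1+K_3\delta_j)$ we get

$$\mathbb E_k[Z^{k+1}/\Pi_k]\le Z^k/\Pi_{k-1}-\mathcal D^k/\Pi_k .$$

The products $\Pi_k$ are nondecreasing and bounded by a deterministic constant.

Under A′(ii), let $M$ be a Lipschitz constant of $\nabla h$. Cocoercivity gives $\|g\|^2\le M\langle g,x\rangle$. Also $\|y\|\le\|u-x\|+\|g\|$ and $\|Pu\|\le\|Px\|+\|u-x\|$. Hence $K_2\mathcal R^k\le K_4\mathcal D^k$. With $\delta_*=1/(2K_4)$,

$$\mathbb E_kZ^{k+1}\le Z^k-\mathcal D^k/2 .$$

In both cases, convergence of nonnegative supermartingales shows that $Z^k$ converges almost surely, and summing expectations gives $\sum_k\mathbb E\mathcal D^k<\infty$. Since $h(x)\le\langle g,x\rangle$, this proves (4).

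**Convergence of the iterates.** We finish with the standard stochastic quasi-Fejér argument [15], [16]. Let $\mathcal S$ be the set of pairs $\mathbf s^*=(\mathbf x^*,A^T\lambda^*)$ arising from saddle points, and put

$$\mathbf s^k=\big(\mathbf x^{k-1}-Q^{-1}A^T\rho^{k-1}A\mathbf x^{k-1},\ A^T\lambda^{k-1}\big).$$

By (15), the quantity $Z^k=Z^k(\mathbf s^*)$ lies between fixed positive multiples of $\|\mathbf s^k-\mathbf s^*\|^2$. With probability one, $Z^k$ converges and $\mathcal D^k\to0$ simultaneously for all $\mathbf s^*$ in a countable dense subset of $\mathcal S$. We work on this event.

Fix one point of that subset. The sequence $(u^k,y^k)$ is bounded, so a subsequence tends to some $(u^\infty,y^\infty)$. Along it, $x^k\to u^\infty$ and $g^k\to-y^\infty$. Hence $Pu^\infty=0$, $Py^\infty=y^\infty$ and, as $\partial h$ has a closed graph, $-y^\infty\in\partial h(u^\infty)$. These relations say that the corresponding cluster point $\mathbf s^\infty$ of $(\mathbf s^k)$ belongs to $\mathcal S$.

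Now choose $\mathbf s^*$ in the dense subset within distance $\varepsilon$ of $\mathbf s^\infty$. Evaluating the limit along the subsequence gives $\lim_kZ^k(\mathbf s^*)\le K_5\varepsilon^2$. Therefore $\limsup_k\|\mathbf s^k-\mathbf s^\infty\|\le K_6\varepsilon$. As $\varepsilon$ is arbitrary, $\mathbf s^k\to\mathbf s^\infty$. Since $u^k-x^k\to0$, the theorem follows. ∎

### B. Proof of Theorem 2

By (4), $\sum_k\mathcal G(\mathbf x^k)$ is finite almost surely and in expectation. Jensen's inequality gives Part 1.

For Part 2, fix $n$ and let $\mathbf v^t$ be the average of $\mathbf x^{n+1},\dots,\mathbf x^t$. Then $\bar{\mathbf x}^t-\mathbf v^t=\frac nt(\bar{\mathbf x}^n-\mathbf v^t)$, and convexity gives

$$t\,\mathcal G(\bar{\mathbf x}^t)\le\frac{t}{t-n}\sum_{k>n}\mathcal G(\mathbf x^k)+n\langle\nabla\mathcal G(\bar{\mathbf x}^t),\bar{\mathbf x}^n-\mathbf v^t\rangle .$$

The last term tends to zero, because $\mathbf v^t$ is bounded and $\bar{\mathbf x}^t$ converges to a minimizer of $\mathcal G$. Let $t\to\infty$ and then $n\to\infty$.

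For Part 3, (8) gives $Px^k=L_k^\dagger(y^{k+1}-y^k-w^k)$. Summation by parts yields

$$\sum_{k=1}^tPx^k=L_t^\dagger y^{t+1}-L_0^\dagger y^1-\sum_{k=1}^t(L_k^\dagger-L_{k-1}^\dagger)y^k-\sum_{k=1}^tL_k^\dagger w^k .$$

The first three terms converge almost surely, since $y^k$ converges and $L_k^\dagger$ has finite total variation. The last sum is a martingale that is bounded in mean square by (9) and (4), so it also converges.

Thus $\sum_kA\mathbf x^k=AQ^{-1/2}\sum_kPx^k$ converges, and $tA\tilde{\mathbf x}^t\to0$. Finally,

$$f(\tilde{\mathbf x}^t)-f(\mathbf x^*)=\mathcal G(\tilde{\mathbf x}^t)-\langle\lambda^*,A\tilde{\mathbf x}^t\rangle=o(1/t).\qquad∎$$

### C. Proof of Theorem 4

Use the natural filtration and the variables of Appendix A, with $\mathbf x^*=0$ and $\lambda^*=0$. Then $g=0$, $y^0=0$ and $d=-y-2r$. Apply the algebraic identity (12) separately on each eigenspace of $L$ with eigenvalue $\beta>0$, taking $\theta=\beta$ there. For

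$$\Psi=2\|Px\|^2+2\langle x,y\rangle+\langle y,(2L^\dagger-I)y\rangle$$

the sum of these identities is

$$\mathbb E_k\Psi^+-\Psi=-4\|x\|_L^2+3\|Lx\|^2+2\mathbb E_k\|w\|_{L^\dagger}^2+3\mathbb E_k\|w\|^2.\tag{16}$$

In Case 1, the largest eigenvalue $\ell$ of $L$ satisfies $(3+3\nu)\ell\ge4-2\nu$. Take $x^0$ to be a corresponding eigenvector. Since $w=(\eta^k-1)Lx$, all iterates remain in its span. The right side of (16) then equals $[(3+3\nu)\ell-4+2\nu]\|x\|_L^2\ge0$.

In Case 2, take any $x^0$ with $Px^0\ne0$. Now $\mathbb E_k\|w\|_{L^\dagger}^2\ge2\|x\|_L^2$, so the right side of (16) is again nonnegative.

In both cases $\mathbb E\Psi^k\ge2\|Px^0\|^2>0$ for all $k$. If $\mathbb E\|A\mathbf x^k\|^2$ tended to zero, then $Px^k$, $r^k$ and $y^k=P(x^k-x^{k+1})-2r^k$ would all tend to zero in mean square. This would force $\mathbb E\Psi^k\to0$, a contradiction. ∎

## References

[1] C. Zhang, M. Ahmad, and Y. Wang, "ADMM based privacy-preserving decentralized optimization," arXiv:1707.04338.

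[2] B. He, L.-Z. Liao, D. Han, and H. Yang, "A new inexact alternating directions method for monotone variational inequalities," *Math. Program.*, 92, 2002.

[3] A. Chambolle, C. Delplancke, M. J. Ehrhardt, C.-B. Schönlieb, and J. Tang, "Stochastic primal dual hybrid gradient algorithm with adaptive step-sizes," arXiv:2301.02511.

[4] B. He, F. Ma, and X. Yuan, "Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems," *IMA J. Numer. Anal.*, 40, 2020.

[5] S. Banert, M. Upadhyaya, and P. Giselsson, "The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$," arXiv:2309.03998.

[6] Y. Gu and N. Yamashita, "Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization," arXiv:1906.12112.

[7] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, "Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications," *SIAM J. Optim.*, 28, 2018.

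[8] L. Condat and P. Richtárik, "RandProx: Primal-dual optimization algorithms with randomized proximal updates," arXiv:2207.12891.

[9] M. Hong and T.-H. Chang, "Stochastic proximal gradient consensus over random networks," arXiv:1511.08905.

[10] J. Lei, H.-F. Chen, and H.-T. Fang, "Asymptotic properties of primal-dual algorithm for distributed stochastic optimization over random networks," arXiv:1607.06623.

[11] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[12] G. Blankenship and G. C. Papanicolaou, "Stability and control of stochastic systems with wide-band noise disturbances. I," *SIAM J. Appl. Math.*, 34, 1978.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6, 1968.

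[14] M. Upadhyaya, "The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$," arXiv:2604.06423.

[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[16] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, 25, 2015.
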